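# State-space Models with Layer-wise Nonlinearity are Determined by Their Memory Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory of a state-space model is measured by the derivative of its response to a single step input. For a nonlinear model, this measurement appears to discard almost all information. In this paper, we prove that it does not. Consider stable continuous-time models with scalar input and output, no input feedthrough, and tanh, sigmoid, SiLU or GELU activation. The memory function on any time interval determines the response to every input, up to an overall sign and an additive constant. This holds for all depths, widths and weights, with no genericity assumption. For irredundant tanh models, the memory function also determines the architecture and the transfer function of every layer, up to the obvious symmetries. Closed-form examples show that the result fails for arctan, ReLU and product nonlinearities, and for tanh when the hidden states are not required to decay.

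## 1 Introduction

State-space models (SSMs) alternate linear recurrences with pointwise activations. Wang and Xue [1] showed that these models are universal approximators and that their memory decays exponentially. The second statement concerns the *memory function*, which is computed from one test input, the unit step. The definition comes from the linear theory, where the step response determines the whole model.

How much of a *nonlinear* SSM does the memory function see? Universality suggests that it sees very little, since a general nonlinear operator can be modified freely away from one input. System identification suggests the same: generic bilinear systems are not determined even by their responses to steps of all heights [5]. To our knowledge, the question has not been considered for SSMs.

In this paper, we show that the memory function sees essentially the whole model. Our contributions are the following.

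1. For tanh, sigmoid, SiLU and GELU, one step response determines a scalar-input SSM without input feedthrough. There is no exceptional set of weights and no bound on the size of the competing model. With several inputs or with feedthrough, almost every step separates two different models.
2. We derive three consequences. The memory function identifies the layers of an irredundant tanh model. Finitely many samples of the step response control the error on all bounded inputs. The memory function of a nonconstant model cannot decay faster than exponentially.
3. We give exact counterexamples for other activations and for non-decaying states.

## 2 Background

In this section, we fix the model class and recall the memory function.

### 2.1 State-space models

A scalar linear state-space layer, or *filter*, acts on bounded signals by

$$(Gf)(t)=Df(t)+\int_0^\infty k(r)f(t-r)\,dr,\qquad k(r)=Ce^{Wr}U .$$

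All matrices are real, and all eigenvalues of $W$ have negative real part. We identify $G$ with its transfer function $G(s)=D+C(sI-W)^{-1}U$. Sums and compositions of filters are filters.

A *model* with $n$ neurons maps a bounded measurable input $x:\mathbb R\to\mathbb R^d$ to a scalar output $\mathbf H(x)=u_{n+1}$ by

$$u_i=b_i+F_ix+\sum_{j<i}G_{ij}\,\sigma(u_j),\qquad i=1,\dots,n+1. \tag{1}$$

Here $b_i\in\mathbb R$, each $G_{ij}$ is a filter, and $F_i$ is a row of $d$ filters. This includes the stable continuous-time multi-layer models of [1], together with biases, pointwise MLP blocks and skip connections. We write $\mathbf H=\tilde{\mathbf H}$ if two models agree on every input.

The model has *no input feedthrough* if $D=0$ in every entry of every $F_i$. In a layered model, this restricts only the first layer.

Unless stated otherwise, $\sigma$ is one fixed activation among tanh, the logistic sigmoid, SiLU, and the exact GELU $z\Phi(z)$, where $\Phi$ is the standard normal distribution function.

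### 2.2 Memory function

For $v\in\mathbb R^d$, the *step response* is

$$y^v(t)=\mathbf H\big(v\,\mathbf 1_{[0,\infty)}\big)(t),\qquad t>0 .$$

For $d=1$, the *memory function* [1, 3] is

$$\rho(t)=\left|\frac{d}{dt}\,y^1(t)\right|,\qquad t>0 .$$

For a single filter, $\rho=|k|$. Below, an interval means a nonempty open subinterval of $(0,\infty)$.

## 3 Main results

In this section, we first show that different neurons cannot cancel along a step response, whatever filters are applied to them. We then deduce that the step response determines the model and derive the consequences.

### 3.1 Filtered neurons cannot cancel

Put $E(z)=\int_0^ze^{-s^2}ds$. We have

$$\mathrm{sigmoid}(z)=\tfrac12+\tfrac12\tanh\tfrac z2,\qquad \mathrm{SiLU}(z)=\tfrac z2+\tfrac z2\tanh\tfrac z2,\qquad \mathrm{GELU}(z)=\tfrac z2+\tfrac{z}{\sqrt\pi}E\big(\tfrac z{\sqrt2}\big).$$

By rescaling the neurons and expanding the affine terms, we can rewrite (1) with one of the activations

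$$\tau(z)=\tanh z,\qquad \tau(z)=z\tanh z,\qquad \tau(z)=zE(z).$$

This preserves the number of neurons and the absence of input feedthrough. Each $\tau$ is odd or even.

An *exponential polynomial* is a finite sum of terms $ct^me^{\lambda t}$ with $c,\lambda\in\mathbb C$ and integers $m\ge0$. It is *decaying* if every $\lambda$ has negative real part. The kernels of filters are exactly the real decaying exponential polynomials. Write $(k*f)(t)=\int_0^tk(t-s)f(s)\,ds$, and define

$$V_{-1}=\mathbb R,\qquad V_0=\mathbb R+\{\text{kernels}\},$$

$$V_{\ell+1}=V_\ell+\operatorname{span}_{\mathbb R}\{\tau(u),\ k*\tau(u):\ u\in V_\ell,\ k\text{ a kernel}\}\qquad(\ell\ge0).$$

These functions are real-analytic on $\mathbb R$. As we check in Appendix A.4, their union $V$ contains all step responses. Elements of $V_\ell\setminus V_{\ell-1}$ have *level* $\ell$.

A nonempty list $u_1,\dots,u_n\in V$ is *separated* if every $u_i$ is nonconstant and $u_i\ne\pm u_j$ for $i\neq j$. For a separated list and nonzero polynomials $P_1,\dots,P_n$, put

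$$S=\sum_{i=1}^nP_i(\partial)\,\tau(u_i),\qquad \partial=\frac d{dt}. \tag{2}$$

**Proposition 3.1.** *If $\tau(z)=\tanh z$ or $\tau(z)=z\tanh z$, then $S$ is not an exponential polynomial.*

The proof is in Appendix A.2. The idea is that every level introduces new transcendental elements $e^u$. Viewed as a rational function of these elements, one neuron has a pole that no other neuron shares, and differentiation cannot remove it.

**Proposition 3.2.** *If $\tau(z)=zE(z)$, then $S$ is not an exponential polynomial.*

The proof is in Appendix A.3. Here all signals are entire, and growth in the complex plane takes the place of poles.

### 3.2 Step responses determine the SSM

**Theorem 3.3.** *Let $\mathbf H\ne\tilde{\mathbf H}$ be two models with $n$ neurons in total. Let $Z$ be the set of $v\in\mathbb R^d$ for which $y^v=\tilde y^v$ on some interval.*

1. *The set $Z$ has Lebesgue measure zero.*
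2. *If neither model has input feedthrough, then $Z$ lies in a union of at most $n^2+1$ proper linear subspaces. In particular, $Z\subseteq\{0\}$ when $d=1$.*

The proof is in Appendix A.4. We merge the duplicate neurons of $\mathbf H-\tilde{\mathbf H}$ and apply the two propositions to one neuron at a time.

**In the rest of this section, $d=1$ and models have no input feedthrough.**

**Theorem 3.4.** *If two models have the same memory function on an interval, then there are $\varepsilon\in\{-1,1\}$ and $c\in\mathbb R$ such that*

$$\tilde{\mathbf H}(x)=\varepsilon\,\mathbf H(x)+c\qquad\text{for every input }x .$$

Indeed, the unit step responses satisfy $(\tilde y'-y')(\tilde y'+y')=0$ on the interval. By analyticity, $\tilde y=\varepsilon y+c$. Theorem 3.3 then applies to the models $\tilde{\mathbf H}$ and $\varepsilon\mathbf H+c$.

### 3.3 Memory function determines the layers

Consider a layered tanh model with matrices of filters $G^\ell$:

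$$z^0=x,\qquad z^\ell=\tanh(G^\ell z^{\ell-1}+b^\ell)\quad(1\le \ell\le L),\qquad y=G^{L+1}z^L+b^{L+1}.$$

Call it *irredundant* if no $G^\ell$ has a zero row or a zero column, and no two rows of $(G^\ell,b^\ell)$ agree up to sign.

**Corollary 3.5.** *Two irredundant layered tanh models with the same memory function on an interval have the same depth and widths. After adjusting the sign and bias of one output,*

$$\tilde G^\ell=\Pi_\ell G^\ell\Pi_{\ell-1}^{-1},\qquad \tilde b^\ell=\Pi_\ell b^\ell\qquad(1\le\ell\le L+1),$$

*where the $\Pi_\ell$ are signed permutation matrices and $\Pi_0=\Pi_{L+1}=1$.*

The proof is in Appendix A.5. Minimal realizations of a transfer matrix are unique up to a change of basis. So when every layer is minimal, the memory function also determines each recurrent matrix up to similarity.

### 3.4 Finitely many samples control all inputs

Fix an architecture with $N$ real parameters, namely the biases and the entries of the matrices $W,U,C,D$. Let $\Omega\subseteq\mathbb R^N$ be the open set on which every $W$ is stable. Write $y_\theta$ for the unit step response of $\mathbf H_\theta$.

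**Corollary 3.6.** *Let $I$ be an interval. For almost every $(t_1,\dots,t_{2N+1})\in I^{2N+1}$ and every compact $\Theta\subset\Omega$, there are $A,\alpha>0$ such that, for all $\theta,\eta\in\Theta$,*

$$\sup_{\|x\|_\infty\le1}\ \sup_{t\in\mathbb R}\big|\mathbf H_\theta(x)(t)-\mathbf H_\eta(x)(t)\big|\le A\max_i|y_\theta(t_i)-y_\eta(t_i)|^\alpha .$$

The proof is in Appendix A.6. It combines Theorem 3.3 with Sontag's sampling theorem and the Łojasiewicz inequality. The left side covers all inputs of all lengths, while the right side uses one input on an arbitrarily short window.

### 3.5 Memory decay is at most exponential

Wang and Xue [1] bound the memory function from above by a decaying exponential. There is a corresponding lower bound.

**Corollary 3.7.** *If $\mathbf H$ is not constant, then there are $a,c>0$ such that $\max_{t\le s\le t+1}\rho(s)\ge ae^{-ct}$ for all large $t$.*

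The proof is in Appendix A.7.

## 4 Verifications by examples

We check the role of each assumption with exact examples. In each case, a nonzero operator vanishes on the test input. Let $p$ and $q$ be the input filtered by $1/(s+1)$ and $2/(s+2)$. On the unit step, $p=1-\xi$ and $q=1-\xi^2$, where $\xi=e^{-t}$.

**Products.** The second-order Volterra model $y=p^2-2p+q$ vanishes on the unit step. On the step of height $-1$, it tends to $2$. So the theorem does not extend to the Volterra-type construction of [1]. Moreover, second difference quotients of $\sigma$ approximate the square uniformly on compact sets. Hence compactness of $\Theta$ cannot be dropped from Corollary 3.6.

**Arctan and ReLU.** The identity

$$\big(1+\mathrm i(1+\xi)\big)\big(1+\mathrm i(1-\xi)\big)\big(1+\mathrm i\xi^2/2\big)=\mathrm i\,(2+\xi^4/2)$$

shows that

$$y=\arctan(2-p)+\arctan p+\arctan\tfrac{1-q}2-\tfrac\pi2$$

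vanishes on the unit step. On the step of height $-1$, it tends to $\arctan3-\pi/2\ne0$. Thus it is not enough for the activation to be analytic and sigmoidal. For ReLU, take $y=\mathrm{ReLU}(-p)$.

**Non-decaying states.** Allow the eigenvalue $0$, and put $h_1=\int_0^tx$ and $h_2=\int_0^t\tanh h_1$. Choose $c>0$ with $\cosh2c=3$, and let

$$y=\tanh h_2+\frac{\tanh(h_1+c)-\tanh(h_1-c)}{\sqrt2}-1 .$$

On the unit step, $h_1=t$ and $h_2=\log\cosh t$. The first term equals $1-4/(\cosh2t+3)$ and the second equals $4/(\cosh2t+3)$, so $y=0$. On the step of height $-1$, $y\to-2$.

**Input feedthrough.** The model $y=\tanh x-x\tanh1$ vanishes on the unit step.

**Several inputs.** Let $p_1,p_2$ be two input coordinates filtered by $1/(s+1)$. The model $y=\tanh(p_1+p_2)-\tanh p_1-\tanh p_2$ vanishes on every step along a coordinate axis. Testing one coordinate at a time is therefore not enough.

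## 5 Related Work

In this section, we review earlier work on memory functions and on identifiability.

**Memory functions.** Li et al. [2] developed the linear theory. Step-based memory functions for nonlinear models are used in [1, 3, 4] to prove decay and inverse approximation theorems. Those works study how fast the function decays, rather than what it determines.

**Neural networks.** Sussmann [6] identified shallow tanh networks from their input-output maps. Fefferman [7] treated generic deep networks through their complex singularities, and Vlačić and Bölcskei [8] removed the genericity assumptions. These results concern static networks. Albertini and Sontag [9] identified recurrent networks from their full input-output behavior under nondegeneracy conditions. Grohs and Trödler [15] study finite sampling and its stability for static tanh networks, and Corollary 3.6 is in the same spirit.

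The idea of finding a pole that belongs to one neuron comes from this literature. Our algebraic treatment of poles is the standard one from integration in finite terms [21].

**System identification.** SSMs are deep Wiener models [11]. Boyd and Chua [10] proved uniqueness for one static nonlinearity between two filters, given the whole operator. Recent results on acyclic nonlinear networks [12, 13] assume that every node can be excited. Sontag, Wang and Megretski [5] asked which inputs suffice for identification and showed that steps do not suffice for bilinear systems. Sontag's theorem [14] says that $2N+1$ generic experiments extract all the information available in an analytic family of experiments. Theorem 3.3 shows that a single step response already contains the whole operator.

## 6 Discussion

Table 1 compares the identification results. Without input feedthrough, deep SSMs with the four standard activations need no more experiments than linear systems do.

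| Model class | Data | Weights covered | Outcome |
|---|---|---|---|
| Linear systems | one step | all | operator determined |
| Bilinear systems [5] | all steps | generic | operator not determined |
| Static tanh networks [8] | all inputs | all irredundant | weights determined |
| Recurrent networks [9] | all inputs | nondegenerate | weights determined |
| SSMs (Theorem 3.3) | one step | all stable | operator determined |
| tanh SSMs (Corollary 3.5) | one step | all stable irredundant | layers determined |

*Table 1: What the data determine, up to the natural symmetries.*

This is compatible with universality. A dense class can be determined by a small amount of exact data, just as a polynomial is determined by its values on a short interval. As the product example shows, the property does not pass to limits of models.

## 7 Conclusion

We have shown that the memory function is a complete invariant, up to output sign and offset, of stable scalar SSMs with standard smooth activations and no input feedthrough. Stability, which is responsible for exponential forgetting, is also used in the proof of completeness and cannot be dropped. Effective constants in Corollary 3.6 and a classification of the activations with this property remain open.

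## References

1. S. Wang, B. Xue. State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory. NeurIPS 2023. arXiv:2309.13414.
2. Z. Li, J. Han, W. E, Q. Li. Approximation and optimization theory for linear continuous-time recurrent neural networks. JMLR 23, 2022.
3. S. Wang, Z. Li, Q. Li. Inverse approximation theory for nonlinear recurrent neural networks. arXiv:2305.19190.
4. S. Wang, Q. Li. StableSSM: Alleviating the curse of memory in state-space models through stable reparameterization. arXiv:2311.14495.
5. E. Sontag, Y. Wang, A. Megretski. Input classes for identification of bilinear systems. arXiv:math/0610633.
6. H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. Neural Networks 5, 1992.
7. C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana 10, 1994.
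8. V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. Adv. Math. 376, 2021.
9. F. Albertini, E. Sontag. For neural networks, function determines form. Neural Networks 6, 1993.
10. S. Boyd, L. Chua. Uniqueness of a basic nonlinear structure. IEEE Trans. Circuits Syst. 30, 1983.
11. F. Bonassi et al. Structured state-space models are deep Wiener models. arXiv:2312.06211.
12. R. Vizuete, J. Hendrickx. Nonlinear network identifiability with full excitations. arXiv:2405.07636.
13. R. Anantharaman, R. Vizuete, J. Hendrickx, A. Mauroy. Identification of nonlinear acyclic networks in continuous time from nonzero initial conditions and full excitations. arXiv:2603.03943.
14. E. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. arXiv:math/0111135.
15. P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.
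16. E. Kolchin. Algebraic groups and algebraic dependence. Amer. J. Math. 90, 1968.
17. W. Harris, Y. Sibuya. The reciprocals of solutions of linear ordinary differential equations. Adv. Math. 58, 1985. See also M. Singer, Trans. AMS 295, 1986.
18. W. Hayman. *Meromorphic Functions.* Oxford, 1964.
19. R. Gunning, H. Rossi. *Analytic Functions of Several Complex Variables*, Section II.D. Prentice-Hall, 1965.
20. E. Bierstone, P. Milman. Semianalytic and subanalytic sets. Publ. Math. IHÉS 67, 1988.
21. M. Rosenlicht. Integration in finite terms. Amer. Math. Monthly 79, 1972.

## A Proof

### A.1 Classical results and a filter identity

In the first two statements, $K$ is a differential subfield of a differential field $\mathcal M$, both with field of constants $\mathbb C$. All elements lie in $\mathcal M$.

**Kolchin–Ostrowski [16].** If elements with derivatives in $K$ are algebraically dependent over $K$, then a nontrivial $\mathbb C$-linear combination of them lies in $K$. If nonzero elements with logarithmic derivatives in $K$ are algebraically dependent over $K$, then a nontrivial product of integer powers of them lies in $K$.

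**Harris–Sibuya [17].** If $a\neq0$ and $1/a$ each satisfy a nonzero homogeneous linear differential equation over $K$, then $a'/a$ is algebraic over $K$.

**Pólya [18].** Write $M(r,f)=\max_{|z|\le r}|f(z)|$. There is $c>0$ such that $M(r,\psi\circ u)\ge M(cM(r/2,u),\psi)$ for all entire $\psi,u$ with $u(0)=0$.

**Sontag [14, Theorem 2].** Let $\Omega\subseteq\mathbb R^N$ be open and connected, and let $\beta:\Omega\times I\to\mathbb R$ be analytic. For almost every $(t_i)\in I^{2N+1}$ and all $\theta,\eta\in\Omega$, equality of $\beta(\theta,\cdot)$ and $\beta(\eta,\cdot)$ at the $t_i$ implies equality on $I$.

**Cartan [19].** Let $f_1,\dots,f_m$ be holomorphic on a neighborhood $B$ of $z_0$. There are a smaller neighborhood $B'$ and a constant $A$ with the following property. Every bounded holomorphic $f$ on $B$ whose germ at $z_0$ lies in the ideal $(f_1,\dots,f_m)$ equals $\sum a_jf_j$ on $B'$, with $\sup_{B'}|a_j|\le A\sup_B|f|$.

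**Łojasiewicz [20].** If $f,g$ are real-analytic near a point and $f$ vanishes wherever $g$ does, then $|f|\le A|g|^\alpha$ near that point, for some $A,\alpha>0$.

We also need an elementary identity. Write a filter as $G=P/Q$ with $Q(s)=\det(sI-W)$. Multiplying $(\partial-W)h=Uf$ by the adjugate of $\partial-W$ gives

$$Q(\partial)\,(Df+k*f)=P(\partial)f \tag{3}$$

for smooth $f$. Finitely many filters can be given a common $Q$.

Now let $a$ have level $\ell+1$, with $\ell\ge0$. Collecting terms and using the parity of $\tau$, we can write

$$a=w+\sum_i\big(D_i\tau(u_i)+k_i*\tau(u_i)\big),\qquad Q(\partial)(a-w)=\sum_iP_i(\partial)\tau(u_i). \tag{4}$$

Here $w\in V_\ell$, the $u_i$ form a separated list of level $\ell$, and $Q$ and all $P_i$ are nonzero.

### A.2 Proof for Proposition 3.1

We work in the fraction field of the complex-valued real-analytic functions on $\mathbb R$. Let $K_0$ be the fraction field of the exponential polynomials, and define

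$$K_\ell^+=K_\ell(e^u:u\in V_\ell),\qquad K_{\ell+1}=K_\ell^+\Big(\int_0^tg\,\tau(u):\ u\in V_\ell,\ g\text{ an exponential polynomial}\Big).$$

A kernel splits as $k(t-s)=\sum_j\kappa_j(t)g_j(s)$, with exponential polynomials $g_j$ and decaying exponential polynomials $\kappa_j$. By induction, the fields above are differential fields, $V_\ell\subset K_\ell$ and $\tau(V_\ell)\subset K_\ell^+$. Also $e^u\in K_\ell$ for $u\in V_{\ell-1}$. We prove by induction:

$$(T_\ell)\qquad e^u\notin K_\ell\ \text{ for every }u\text{ of level }\ell .$$

**Step 1: the base case.** If $u\in V_0$ and $e^u\in K_0$, then the entire function $e^u$ has order at most one. By Hadamard's theorem, $u$ is affine. It is bounded on $(0,\infty)$, so it is constant. This proves $(T_0)$.

In Steps 2–4, assume $(T_\ell)$.

**Step 2: orders of poles.** Fix a separated list $u_1,\dots,u_n$ of level $\ell$ and a finite subset of $K_\ell^+$. Choose a finitely generated additive group $\Gamma\subset V_\ell$ containing the $u_i$, such that $K_\ell(e^\Gamma)$ contains the subset.

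The image of $\Gamma$ in $V_\ell/V_{\ell-1}$ is free. Lift a basis to $\gamma_1,\dots,\gamma_r\in\Gamma$, and put $\xi_j=e^{\gamma_j}$. By $(T_\ell)$ and Kolchin–Ostrowski, the $\xi_j$ are algebraically independent over $K_\ell$. Thus

$$\Lambda=K_\ell[\xi_1^{\pm1},\dots,\xi_r^{\pm1}]$$

is a unique factorization domain, closed under $\partial$, with fraction field $K_\ell(e^\Gamma)$. Each $e^\gamma$ with $\gamma\in\Gamma$ is a monomial with a nonzero coefficient in $K_\ell$.

No prime element $\mathfrak p$ of $\Lambda$ divides $\mathfrak p'$. To see this, note that $\partial$ multiplies each term by an element of $K_\ell$. If $\mathfrak p'=g\mathfrak p$, comparison of the highest and lowest degrees in each $\xi_j$ gives $g\in K_\ell$. Since $\mathfrak p$ is not a unit, it has two distinct terms, and both have logarithmic derivative $g$. Their ratio is then constant, contradicting algebraic independence.

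Consequently, for nonzero $f\in K_\ell(e^\Gamma)$,

$$\operatorname{ord}_{\mathfrak p}f'=\operatorname{ord}_{\mathfrak p}f-1\ \text{ if }\operatorname{ord}_{\mathfrak p}f\ne0,\qquad \operatorname{ord}_{\mathfrak p}f'\ge0\ \text{ if }\operatorname{ord}_{\mathfrak p}f=0. \tag{5}$$

**Step 3: a pole belonging to one neuron.** Those $u_j$ that are rational multiples of $u_1$ generate a cyclic group $\mathbb Z\gamma$, where $\gamma\in\Gamma$ has level $\ell$. Write them as $u_j=m_j\gamma$. The numbers $|m_j|$ are distinct. Let $m=|m_i|$ be the largest, and let $\mathfrak p$ be a prime factor of the nonunit $e^\gamma-e^{\mathrm i\pi/(2m)}$. For these indices,

$$e^{2u_j}\equiv e^{\mathrm i\pi m_j/m}\pmod{\mathfrak p},$$

and the right side equals $-1$ only for $j=i$.

Suppose that $e^{2u_j}\equiv-1$ for some $u_j\notin\mathbb Q\gamma$. Then the monomials $e^\gamma$ and $e^{u_j}$ are both roots of unity in $\Lambda/(\mathfrak p)$. This ring has transcendence degree $r-1$ over $K_\ell$, so their exponent vectors must be linearly dependent. Hence $z=\alpha\gamma+\beta u_j\in V_{\ell-1}$ for some integers $(\alpha,\beta)\ne(0,0)$.

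For some integer $\nu>0$, we then have $e^{\nu z}-1\in K_\ell\cap(\mathfrak p)=\{0\}$. Since $z$ is real-valued, $z=0$. This contradicts $u_j\notin\mathbb Q\gamma$.

Now $\tanh u=(e^{2u}-1)/(e^{2u}+1)$, and each $u_j$ is a nonzero element of $K_\ell$. So $\tau(u_i)$ has a pole at $\mathfrak p$, and no other $\tau(u_j)$ does. By (5), every sum (2) formed from this list satisfies

$$\operatorname{ord}_{\mathfrak p}S<0,\qquad\text{and in particular }S\notin K_\ell. \tag{6}$$

**Step 4: proof of $(T_{\ell+1})$.** Suppose that $a$ has level $\ell+1$ and $e^a\in K_{\ell+1}$. Write $a$ as in (4).

Only finitely many of the adjoined integrals occur in $a$ and $e^a$. Among them, choose a maximal family $J_1,\dots,J_q$ that is algebraically independent over $K_\ell^+$. By Kolchin–Ostrowski, the others lie in $K_\ell^++\sum_j\mathbb CJ_j$. Therefore

$$a=a_0+\sum_j\kappa_jJ_j,\qquad e^a=A/B,$$

where $a_0\in K_\ell^+$, the $\kappa_j$ are decaying exponential polynomials, and $A,B\in K_\ell^+[J_1,\dots,J_q]$ are nonzero.

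Differentiation does not increase total degree in the $J_j$. Thus the identity

$$a'AB=A'B-AB'$$

forces $a'\in K_\ell^+$, which means that $\kappa_j'=0$ for all $j$. A constant decaying function is zero, so $a\in K_\ell^+$.

Let $\alpha,\beta$ be the leading coefficients of $A,B$ in a graded monomial order. Comparing leading coefficients in the same identity gives $a'=g'/g$, where $g=\alpha/\beta\in K_\ell^+$.

Apply Steps 2 and 3 to the list in (4) and the subset $\{a,g\}$. By (6), $Q(\partial)(a-w)$ has a pole at $\mathfrak p$. By (5), so does $a$, and then $\operatorname{ord}_{\mathfrak p}a'\le-2$. But (5) also gives $\operatorname{ord}_{\mathfrak p}(g'/g)\ge-1$. This contradiction proves $(T_{\ell+1})$.

**Step 5: conclusion.** For an arbitrary separated list, let $\ell$ be the highest level that occurs. The terms of (2) coming from lower levels lie in $K_\ell$. By (6), the sum of the remaining terms does not. Hence $S\notin K_\ell$, whereas $K_\ell$ contains every exponential polynomial. ∎

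### A.3 Proof for Proposition 3.2

We now work with meromorphic functions on $\mathbb C$ and use different fields. Let $\exp_j$ be the $j$-fold exponential. For $\ell\ge0$, let $\mathcal A_\ell$ be the ring of entire functions $f$ such that, for some $c$,

$$M(r,f)\le\exp_{\ell+1}(cr)\qquad\text{for all }r\ge1 .$$

Put $\mathcal A_{-1}=\mathbb C[t]$, and let $K_\ell$ be the fraction field of $\mathcal A_\ell$. By Cauchy's estimate, these are differential fields. Since $|\tau(z)|\le e^{2|z|^2}$, induction gives $V_\ell\subset\mathcal A_\ell$. We need two facts for $\ell\ge0$.

**(i)** *A meromorphic function that is algebraic over $K_\ell$ lies in $K_\ell$.*

A multiple of it by a nonzero element of $\mathcal A_\ell$ satisfies a monic equation over $\mathcal A_\ell$. This multiple is entire, and its modulus is at most one plus the largest modulus of the coefficients. So it lies in $\mathcal A_\ell$.

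**(ii)** *Let $\psi(z)=e^z$, or $\psi(z)=e^{z^2}(E(z)-c)$ with $c\in\mathbb C$. If $u$ is entire and $\psi(u)\in K_\ell$, then $u\in\mathcal A_{\ell-1}$.*

An entire element $f=g/h$ of $K_\ell$ lies in $\mathcal A_\ell$. This follows from the standard inequalities for the Nevanlinna characteristic [18]:

$$\log M(r,f)\le3T(2r,f)\le3T(2r,g)+3T(2r,h)+O(1).$$

Also $M(R,\psi)\ge e^R$ for large $R$. For the second choice of $\psi$, this holds because $E$ has different limits at $\pm\infty$. Pólya's inequality, applied to $u-u(0)$ and $\psi(\cdot+u(0))$, now gives $M(r,u)\le c'\exp_\ell(c'r)$ for $r\geq1$. This proves (ii). For $\ell=0$, it says that $u$ is affine.

We prove by induction:

$$(U_\ell)\qquad\text{if }a,b\in V_\ell\text{ are nonzero and }ab\in K_{\ell-1},\text{ then }a,b\in V_{\ell-1}.$$

**Step 1: the base case.** For $\ell=0$, the product $ab$ is rational, entire and bounded on $(0,\infty)$. So it is a nonzero constant. By Hadamard's theorem, $a$ and $b$ are multiples of $e^{\lambda t}$ and $e^{-\lambda t}$. Both converge as $t\to+\infty$, so $\lambda=0$.

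In Steps 2–4, assume $(U_\ell)$ and write $K=K_\ell$.

**Step 2: independence.** Call $Kg$ a *line* if $g\ne0$ is meromorphic and $g'/g\in K$. Every line is preserved by $\partial$.

The sum $\mathcal H$ of all distinct lines is direct. Otherwise, take a shortest relation $\sum g_j=0$ among nonzero elements of distinct lines, and apply $\partial-g_1'/g_1$. By minimality, all $g_j$ have the same logarithmic derivative. Their ratios are then constant, a contradiction.

Let $u_1,\dots,u_n$ be a separated list of level $\ell$. By $(U_\ell)$, none of

$$u_i,\qquad u_i^2,\qquad (u_i-u_j)(u_i+u_j)\quad(i\ne j)$$

lies in $K_{\ell-1}$. By (ii), the lines $K,Ke^{-u_1^2},\dots,Ke^{-u_n^2}$ are distinct.

We claim that the $E(u_i)$ are $K$-linearly independent modulo $\mathcal H$. Take a shortest relation $\sum c_iE(u_i)=g\in\mathcal H$, relabeled and scaled so that $c_1=1$. Since $E(u_i)'=u_i'e^{-u_i^2}\in\mathcal H$, differentiation and minimality show that all $c_i$ are constant. Hence $g'=\sum c_iu_i'e^{-u_i^2}$.

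Let $fe^{-u_1^2}$, with $f\in K$, be the component of $g$ in $Ke^{-u_1^2}$. Its derivative is $E(u_1)'$. So $f=e^{u_1^2}(E(u_1)-c)$ for some constant $c$. By (ii), $u_1\in K_{\ell-1}$, a contradiction. This proves the claim.

**Step 3: sums of level $\ell$.** For the same list, the product rule gives

$$P_i(\partial)\tau(u_i)=(P_i(\partial)u_i)\,E(u_i)+B_ie^{-u_i^2},\qquad B_i\in K .$$

The left side is nonzero. Otherwise $\tau(u_i)$ would be an exponential polynomial, and $E(u_i)$ would lie in $K$. Step 2 therefore yields

$$S\in\mathcal H\quad\Longrightarrow\quad \text{all }P_i(\partial)u_i=0,\quad\text{all }B_i\ne0,\quad S=\sum_iB_ie^{-u_i^2}. \tag{7}$$

In particular, $S\notin K$. By (4), it follows that $V_{\ell+1}\cap K=V_\ell$.

**Step 4: proof of $(U_{\ell+1})$.** Let $a,b\in V_{\ell+1}$ be nonzero, with $ab\in K$. If one lies in $V_\ell$, then so does the other, by Step 3. So suppose that both have level $\ell+1$.

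By (4), all derivatives of $a$ lie in the $K$-span of the finitely many functions $1$, $E(u_i)$, $e^{-u_i^2}$ and $a^{(j)}$ with $j<\deg Q$. So $a$ satisfies a homogeneous linear differential equation over $K$. The same holds for $b$, and hence for $1/a=b/(ab)$. Harris–Sibuya and (i) give $a'/a\in K$.

It follows that $Q(\partial)(a-w)\in Ka+K\subset\mathcal H$. By (7) and the directness of $\mathcal H$, we have $Ka=Ke^{-u^2}$, where $u$ has level $\ell$ and is an exponential polynomial. Since $u\in K_0$ and $u\notin K_{\ell-1}$, this forces $\ell=0$. In the same way, $Kb=Ke^{-\tilde u^2}$ with $\tilde u$ of level $0$.

Now $ab\in K_0$, so (ii) shows that $u^2+\tilde u^2$ is a polynomial. It is bounded on $(0,\infty)$, so it is a positive constant. Thus $u+\mathrm i\tilde u$ has no complex zeros and is a multiple of some $e^{\lambda t}$. It has constant modulus on $\mathbb R$ and converges as $t\to+\infty$, so $\lambda=0$. Then $u$ is constant, a contradiction.

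This completes the induction. Step 3 now holds for every $\ell$, and we conclude exactly as in Step 5 of Appendix A.2. ∎

### A.4 Proof for Theorem 3.3

Write $\mathbf H-\tilde{\mathbf H}$ as one model with activation $\tau$.

**Reduction.** We allow $F_i\phi(x)$ in place of $F_ix$ in (1), where $\phi:\mathbb R^d\to\mathbb R^m$ is analytic, has linearly independent components, and satisfies $\phi(0)=0$. Initially, $\phi(x)=x$.

Let $r_i=(b_i,F_i,G_{i1},\dots,G_{in})$ be the $i$-th *row*, with $G_{ij}=0$ for $j\ge i$. Call a row *static* if its $G$-entries vanish and $F(s)$ is independent of $s$. Apply the following operations to neurons $i\le n$ for as long as possible.

* **Merging.** If $r_i=\pm r_j$ with $j<i$, replace $\tau(u_i)$ everywhere by $\tau(u_j)$ with the appropriate sign, and delete neuron $i$.
* **Absorbing.** If $r_i$ is static, then $\tau(u_i)=c+\chi(x)$, with $\chi$ analytic and $\chi(0)=0$. Append $\chi$ to $\phi$ unless it is already a linear combination of the components. Substitute for $\tau(u_i)$, and delete neuron $i$.

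Both operations preserve the operator and remove a neuron. We reach a *reduced* model, in which no neuron row is static and no two neuron rows agree up to sign. We still write $n$ for its number of neurons.

Without input feedthrough, a static row has $F=0$. In that case $\phi$ remains the identity, and no input feedthrough is created.

Since $\mathbf H\ne\tilde{\mathbf H}$, the output row $r_{n+1}$ is nonzero. From here on, we use only this fact and reducedness.

**The excluded steps.** Consider the $n^2+1$ nonzero *test rows*

$$r_i\quad(i\le n),\qquad r_i\pm r_j\quad(j<i\le n),\qquad r_{n+1}.$$

For each test row of the form $(b,F,0)$, exclude the following $v$:

* for a row $r_i$ with $i\le n$, those for which $F(s)\phi(v)$ is independent of $s$;
* for any other test row, those for which $b+F(s)\phi(v)\equiv0$.

Each condition is impossible or places $\phi(v)$ in a proper affine subspace. The functions $1,\phi_1,\dots,\phi_m$ are analytic and linearly independent, so the excluded set has measure zero.

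Without input feedthrough, $F(\infty)=0$. Each condition is then impossible or has the form $F(s)v\equiv0$ with $F\ne0$, which defines a proper linear subspace.

**The remaining steps.** Fix a $v$ that is not excluded, and apply the step of height $v$. All signals are constant for $t<0$. For $t>0$, a filter applied to $\tau(u_j)$ gives

$$D\tau(u_j)+k*\tau(u_j)+c\int_t^\infty k$$

for some constant $c$. The last term lies in $V_0$, as do the bias and input terms. So the restriction of each $u_i$ to $(0,\infty)$ extends to an element of $V$, which we also call $u_i$.

Assume inductively that $u_1,\dots,u_{i-1}$ are separated, with no assumption when $i=1$. Take a test row whose largest index is $i$. It involves only neurons $j<i$.

* If some $G$-entry is nonzero, then (3) and Proposition 3.1 or 3.2 show that its response is not an exponential polynomial. In particular, the response is nonconstant.
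* Otherwise, its response is $b+D+\int_0^tk$, where $D$ and $k$ describe the scalar filter $F(s)\phi(v)$. This is constant only if $F(s)\phi(v)$ is independent of $s$. It is zero only if $b+F(s)\phi(v)\equiv0$.

By the choice of $v$, the list $u_1,\dots,u_i$ is separated when $i\le n$. For $i=n+1$, the same argument shows that $y^v-\tilde y^v$ is not identically zero. Being analytic, it vanishes on no interval. ∎

### A.5 Proof for Corollary 3.5

By Theorem 3.4, we may assume that the two operators are equal. Form their difference, listing the neurons of the first model first. Go through the neurons of the second model in order. Merge each with a neuron of the first model whenever their current rows agree up to sign.

By induction, these substitutions form an injective signed relabeling of the second model. Indeed, two neurons merged with the same neuron would have had equal rows up to sign before the relabeling. For the same reason, unmerged rows remain distinct up to sign, and no row becomes static. The resulting model is therefore reduced.

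Its operator is zero, so by Appendix A.4 its output row is zero. Since the output matrices have no zero columns, the two last hidden layers are matched bijectively. The output biases agree, and the output filters agree up to the matching signs.

Matched neurons have equal rows up to sign, so the neurons feeding them are matched as well. As there are no zero columns, this matches the preceding layers bijectively, and we continue downwards. First-layer neurons are exactly those with $F\ne0$, so both models reach their first layer together. The matchings are the matrices $\Pi_\ell$, and equality of the rows gives the stated identities. ∎

### A.6 Proof for Corollary 3.6

The set $\Omega$ is connected, because the stable matrices are star-shaped about minus the identity. The map $(\theta,t)\mapsto y_\theta(t)$ is analytic, because the hidden states solve an analytic differential equation whose initial state is analytic in $\theta$. Choose the $t_i$ by Sontag's theorem, and put

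$$g(\theta,\eta)=\sum_i\big(y_\theta(t_i)-y_\eta(t_i)\big)^2,\qquad f_{x,t}(\theta,\eta)=\mathbf H_\theta(x)(t)-\mathbf H_\eta(x)(t)\quad(\|x\|_\infty\le1).$$

By Theorem 3.3, every $f_{x,t}$ vanishes at the zeros of $g$ in $\Omega^2$.

Fix $z_0\in\Theta^2$. The kernels depend holomorphically on the parameters as elements of $L^1(0,\infty)$, and $\sigma$ is holomorphic on $|\operatorname{Im}z|<1$. By induction over the neurons, a small complex perturbation of size $\delta$ changes every $u_i$ by $O(\delta)$, uniformly in $x$ and $t$. Hence all $f_{x,t}$ extend holomorphically to one complex neighborhood of $z_0$, with a common bound.

The ring of holomorphic germs at $z_0$ is Noetherian. So finitely many of these functions, $f_1,\dots,f_m$, generate the ideal generated by all of them. The theorems of Cartan and Łojasiewicz give

$$\sup_{x,t}|f_{x,t}|\le A_1\sum_j|f_j|\le A_2\,g^{\alpha}$$

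on a real neighborhood of $z_0$. Cover $\Theta^2$ by finitely many such neighborhoods. Since $g$ is bounded on $\Theta^2$, we may use the smallest of the exponents, and the claim follows. ∎

### A.7 Proof for Corollary 3.7

By Theorem 3.3, the unit step response $y$ is nonconstant. For $t>0$, the stacked hidden state solves an autonomous analytic equation $h'=X(h)$, and $y'=f(h)$ with $f$ analytic. By stability and induction over the neurons, $h(t)$ converges to a point $h^*$.

The ring of analytic germs at $h^*$ is Noetherian, and the germ of $f$ is nonzero. So for some $m\ge1$, the iterated Lie derivatives satisfy $X^mf=\sum_{j<m}a_jX^jf$ near $h^*$, with analytic $a_j$. For large $t$, the vector $Y=(y',\dots,y^{(m)})$ is therefore a nonzero solution of a linear system with bounded coefficients. Grönwall's inequality gives

$$|Y(t)|\ge c_1e^{-ct},\qquad \max_{[t,t+1]}|y^{(m+1)}|\le c_2|Y(t)| .$$

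By Taylor's formula and the equivalence of norms on polynomials of degree less than $m$, for $0<\delta\le1$,

$$\max_{[t,t+\delta]}|y'|\ge\big(c_3\delta^{m-1}-c_2\delta^m\big)|Y(t)| .$$

All constants are positive and independent of $t$. Fixing a small $\delta$ proves the claim. ∎

## B Limitations

The results concern continuous time, in which the memory function of [1] is defined. The statement for all weights is false in discrete time. For example, with $w_k=x_{k-1}-x_{k-2}$, the model $y_k=\tanh w_k-w_k\tanh1$ vanishes on the unit step.

Multiplicative gates, selective recurrences and normalization layers are outside the model class. The proofs establish uniqueness and give no reconstruction algorithm. The constants in Corollaries 3.6 and 3.7 are not explicit.
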